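\documentclass[11pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Restarted shift-and-invert Krylov evaluations of the matrix exponential:
sharp mesh-independent rates for semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze, in exact arithmetic, the shift-and-invert Krylov method for
$\exp(-tA)v$ restarted every $k$ steps from the last Arnoldi vector.
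For Hermitian positive semidefinite $A$ of arbitrary size and norm, and with
the best shift for the given number of cycles, the worst-case convergence
factor per cycle is shown to be exactly
$1/|T_k(i)|=1,\frac13,\frac17,\frac1{17},\dots$, where $T_k$ is the Chebyshev
polynomial. For these matrices restart length two thus gives accuracy $\eps$
with one factorization and $O(\log(1/\eps))$ solves, whereas restarting in time
through accurate intermediate solutions can require a power of $1/\eps$.
If the shift $\gamma$ is kept fixed, the worst-case error after $N\to\infty$
cycles is $e^{-2(k^2-1)t/(3\gamma)}(Nt/\gamma)^{-1/4}$, up to factors depending
only on $k$. For matrices with numerical range in a sector
$|\arg z|\le\alpha<\pi/2$, geometric mesh-independent convergence with a
suitable shift is proved when $k$ is large enough for the given $\alpha$, and
for every $k\ge2$ when $\alpha$ is small enough.
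\end{abstract}

\end{frontmatter}

\section{Introduction}
The shift-and-invert (SAI) Krylov subspace method~\cite{MN04,EH06} approximates
$\exp(-tA)v$ in a Krylov subspace of $(I+\gamma A)^{-1}$, $\gamma>0$. It needs
a single factorization, and for parabolic problems its convergence does not
deteriorate under mesh refinement. Without restarts this convergence is well
understood. For Hermitian positive semidefinite $A$, Andersson's
theorem~\cite{And81} gives the factor $\sqrt2-1$ per step when $\gamma$ is
matched to the number of steps. Sectorial matrices are treated
in~\cite{MN04,Nov11}, and sharp asymptotics for the underlying approximation
problems have recently been found by Xue and Zhang~\cite{XZ26a,XZ26b}.

To limit the number of stored vectors, the method is restarted in one of two
ways. The first is to advance in time, as in EXPOKIT~\cite{EXPOKIT} and in the
residual--time (RT) restarting of Botchev and Knizhnerman~\cite{ART}.
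It is observed in~\cite{ART} that short RT restarts make the SAI method lose
accuracy, and this is left there as a problem for future work. The remedy
proposed in~\cite{AccuRT} is to decrease $\gamma$. The second way is to keep
$t$ and continue from the last Arnoldi vector, as in the methods of Eiermann and
Ernst~\cite{EE06,AEEG08} and of Niehoff and Hochbruck~\cite{Niehoff}. A striking
feature of the tests in~\cite[Table~2]{ART} is that the latter method takes the
same number of SAI steps for restart lengths 5, 10 and 30. One is led to ask how
short the restarts can be if arbitrary accuracy and mesh independence are to be
retained, and what they cost.

To our knowledge, the available theory does not answer this question. The
convergence theorem of~\cite{EE06} concerns entire functions, and that
of~\cite{FGS14} concerns Stieltjes functions. After the SAI transformation the
exponential is neither. It has an essential singularity, which the spectrum
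approaches as the mesh is refined. In~\cite{MP14} a restarted SAI method is
studied for functions given in partial fraction form. Memory can also be limited
by interpolating at prescribed nodes~\cite{ZX26}, but the approximation then no
longer adapts to $A$ and $v$ through the Ritz values.

In this paper we answer the question for Hermitian positive semidefinite
matrices. With an explicit shift, $N$ cycles of length $k$ of the
Eiermann--Ernst restarting give an error of at most
$C(kN)^{-1/2}|T_k(i)|^{-N}\|v\|$, where $C$ is an absolute constant
(Theorem~\ref{t:main}). No shift chosen independently of $A$ and $v$ gives a
better worst-case factor (Theorem~\ref{t:low}). Hence uniform geometric
convergence is possible if and only if $k\ge2$, and Andersson's factor is the
limit $k\to\infty$. For a fixed shift the method still converges uniformly for
every $k$, but only like $N^{-1/4}$, and we find the level at which this
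stagnation occurs (Theorems~\ref{t:fixed} and~\ref{t:low}). Geometric
convergence extends to sectorial matrices, provided that the restart is long
enough or, for $k\ge2$, the sector is narrow enough (Theorem~\ref{t:sector}).
In contrast, restarting in time with bounded length and accurate intermediate
solutions cannot converge geometrically, whatever the shifts
(Proposition~\ref{p:time}).

Section~\ref{s:rst} describes the method and contains the error bounds.
Section~\ref{s:test} presents two test problems, treated analytically, which
give the lower bounds. Section~\ref{s:fin} lists what remains open.

\section{Restarting procedure}
\label{s:rst}
\subsection{Preliminaries}
We use the 2-norm and assume that $A\in\Cc^{n\times n}$ has its numerical range
$W(A)$ in the closed right half-plane and that $\|v\|=1$. All computations,
including the linear solves, are exact. The letters $C$ and $c$ denote positive
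constants which may change from line to line.

Let $B=(I+\gamma A)^{-1}$ and $v^{(0)}=v$. Cycle $j=1,\dots,N$ consists of $k$
Arnoldi steps with $B$, started from $v^{(j-1)}$:
\[
BV^{(j)}=V^{(j)}\Ht^{(j)}+\widetilde h^{(j)}v^{(j)}e_k^T,
\qquad V^{(j)}e_1=v^{(j-1)} .
\]
Let $V=[V^{(1)}\ \dots\ V^{(N)}]$, and let $\Ht$ be block lower bidiagonal, with
diagonal blocks $\Ht^{(j)}$ and subdiagonal blocks $\widetilde h^{(j)}e_1e_k^T$.
The restarted approximation~\cite{EE06} to $y(t)=\exp(-tA)v$ is
\begin{equation}
\label{yN}
y_N(t)=V\exp(-tH)e_1,\qquad H=\frac1\gamma(\Ht^{-1}-I).
\end{equation}
Since $H$ is block triangular, $y_j(t)-y_{j-1}(t)$ lies in the range of
$V^{(j)}$. Thus only $k+1$ basis vectors and the current approximation are
stored, besides matrices of order $kN$. A breakdown of the Arnoldi process yields
the exact solution, so we assume that none occurs.

The error depends only on $\gamma A$, $v$ and $\tau=t/\gamma$. In the proofs we
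therefore take $\gamma=1$ and $t=\tau$. The worst-case error over Hermitian
positive semidefinite matrices is
\[
E_{k,N}(\tau)=\sup\bigl\{\|y(t)-y_N(t)\| :\ n\ge1,\ A=A^*\ge0,\ \|v\|=1\bigr\}.
\]

It is convenient to work with the contraction $Z=2B-I$ and with $\Hh=2\Ht-I$.
We have $v^{(j)}=p_j(Z)v^{(j-1)}$, where $p_j$ is the characteristic polynomial
of the $j$th diagonal block of $\Hh$, divided by the product of the $k$
subdiagonal Arnoldi coefficients of $Z$ in cycle $j$. With $P=p_1\cdots p_N$,
the Arnoldi relations give the usual identity
\begin{equation}
\label{fom}
v-(wI-Z)V(wI-\Hh)^{-1}e_1=v^{(N)}/P(w).
\end{equation}
From now on $w=w(s)=(1+s)/(1-s)$. Then
\begin{equation}
\label{cayley}
\frac2{1-s}(wI-Z)^{-1}=(I+A)(sI+A)^{-1}=I+(1-s)(sI+A)^{-1},
\end{equation}
and the same relation connects $\Hh$ and $H$. Cauchy's formula, together
with~\eqref{fom} and~\eqref{cayley}, yields
\begin{equation}
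\label{err}
y(t)-y_N(t)=\frac1{2\pi i}\int_\Gamma e^{\tau s}\,\frac{X(s)}{P(w)}\,\frac{ds}{1-s},
\qquad X(s)=(I+A)(sI+A)^{-1}v^{(N)} .
\end{equation}
Here $\Gamma$ surrounds the eigenvalues of $-A$ and $-H$ and may be opened
towards $\Re s=-\infty$. The integrand is regular at $s=1$.

\subsection{An estimate on the restart cycles}
In this subsection $A=A^*\ge0$ and $s\in\Cc\setminus(-\infty,0]$, $s\neq1$. Put
\[
u=\sqrt s,\qquad \vartheta=|\arg s|,\qquad G=\log\frac{1+u}{1-u},\qquad g=\Re G>0,
\]
so that $w=\cosh G$ and $T_k(w)=\cosh kG$. Let $\Sigma(s)$ be the closed sector
$|\arg\zeta|\le\vartheta/2$, and let
\[
m_j(s)=(v^{(j)})^*(I+A)(sI+A)^{-1}v^{(j)} .
\]
For real $w$, estimates of $p_j(w)$ that telescope over the cycles follow from
the optimality of conjugate gradients~\cite{FGS14}. They are related to the
bounds in~\cite{BBL21} on the relative error of interpolants to Markov functions.
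In~\eqref{err} we need complex $w$, and we replace optimality by the Schwarz
lemma.

\begin{lemma}
\label{l:rep}
For each cycle $j$ there is a $\zeta_j(s)\in\Sigma(s)$ such that
\[
p_j(w)^2=\frac{m_j(s)}{m_{j-1}(s)}\cosh^2\bigl(kG+\zeta_j(s)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of $Z$ and $v^{(j-1)}$. It is carried by
$(-1,1]$, and $p_j$ is its orthonormal polynomial of degree $k$. With
$\lambda=(1-x)/(1+x)\ge0$ we have
\[
m_{j-1}=\frac2{1-s}\int\frac{d\mu(x)}{w-x}
=\frac1u\int\frac{1+\lambda}{u+\lambda/u}\,d\mu(x).
\]
Define $\widehat m$ in the same way, with $\mu$ replaced by its $k$-point Gauss
rule. This rule is exact for the polynomial $(1-p_j(x)^2/p_j(w)^2)/(w-x)$, and
$p_j^2\,d\mu$ is the spectral measure of $v^{(j)}$. Therefore
\[
\rho:=1-\frac{\widehat m}{m_{j-1}}=\frac{m_j}{m_{j-1}\,p_j(w)^2}.
\]
Regard all these quantities as functions of $u$ in the half-plane $\Re u>0$.
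The functions $um_{j-1}$, $um_j$ and $u\widehat m$ have positive real part.
Hence the only zero of $\rho$ is $u=1$, of order $2k$, and
$\widehat m/m_{j-1}$ has an analytic square root $R$ with $\Re R>0$. The function
$S=(1-R)/(1+R)$ satisfies $|S|<1$ and $\rho=4S/(1+S)^2$, and $S\ge0$ for $u>0$.

By the Schwarz lemma, $S\,((1+u)/(1-u))^{2k}$ is bounded by one in modulus. It
has no zeros and is positive for $u>0$. It thus equals $e^{-2\zeta_j}$, where
$\zeta_j$ is analytic, $\Re\zeta_j\ge0$, and $\zeta_j$ is real for $u>0$.
Then $S=e^{-2(kG+\zeta_j)}$, so that $1/\rho=\cosh^2(kG+\zeta_j)$.
Finally, either $\zeta_j\equiv0$ or $\zeta_j$ maps the half-plane into itself.
In the second case the Schwarz--Pick inequality at the points $u$ and $\bar u$
gives $|\arg\zeta_j|\le|\arg u|$, the classical argument bound for positive
real functions.
\end{proof}

\begin{lemma}
\label{l:est}
Let $\Delta(s)=\min_{\zeta\in\Sigma(s)}|\cosh(kG+\zeta)|$. Then
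\begin{equation}
\label{XP}
\frac{\|X(s)\|}{|P(w)|}\le
\frac{\max\{1,|s|^{-1}\}}{\cos^{3/2}(\vartheta/2)}\,\Delta(s)^{-N}.
\end{equation}
Moreover, with $b_k=\frac23(k^2-1)$,
\begin{enumerate}
\item[\textup{(a)}] $\Delta(s)\ge\sinh kg$;
\item[\textup{(b)}] $\Delta(s)=|T_k(w)|$ if $\sinh 2kg\ge\tan(\vartheta/2)$;
\item[\textup{(c)}] $\Delta(s)\ge1$ if $\Re s\ge0$;
\item[\textup{(d)}] if $0\le b<b_k$, then $\Delta(-b+i\omega)\ge1$ for all
sufficiently large $|\omega|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ge0$, the number $\chi=(1+\lambda)/(s+\lambda)$ satisfies
$|\arg(u\chi)|\le\vartheta/2$ and
$|\chi|\le M:=\max\{1,|s|^{-1}\}/\cos(\vartheta/2)$. Hence $|m_0|\le M$.
Integrating against the spectral measure $\mu_N$ of $v^{(N)}$, we also get
\[
\|X\|^2=\int|\chi|^2d\mu_N\le M\int|\chi|\,d\mu_N\le\frac{M|m_N|}{\cos(\vartheta/2)}.
\]
By Lemma~\ref{l:rep}, $|P(w)|^2\ge|m_N/m_0|\,\Delta^{2N}$, and \eqref{XP}
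follows.

Write $kG+\zeta=x+iy$ and recall that
\[
|\cosh(x+iy)|^2=\tfrac12(\cosh2x+\cos2y)=1+\sinh^2x-\sin^2y .
\]
This gives (a). Under the assumption of (b), the derivative of this expression
along the segment from $kG$ to $kG+\zeta$ is at least
$\Re\zeta\,\sinh2kg-|\Im\zeta|\ge0$. If $\Re s\ge0$, then $|w|\ge1$, that is,
$|\sin\Im G|\le\sinh g$, and also $|\Im\zeta|\le\Re\zeta$. Thus
$|\sin y|\le k\sinh g+\Re\zeta\le\sinh x$, which is (c).

For (d), let $s=-b+i\omega$ with $\omega\to+\infty$; negative $\omega$ is
symmetric. Modulo $\pi i$ we may replace $kG$ by
\begin{equation}
\label{Ginf}
2k\operatorname{artanh}\frac1u=\frac{2k}u\Bigl(1+\frac1{3s}+O(s^{-2})\Bigr).
\end{equation}
The argument of this number is
$-\frac\pi4-(\frac b2+\frac13)\omega^{-1}+O(\omega^{-2})$, while
$\frac\vartheta2=\frac\pi4+\frac b2\omega^{-1}+O(\omega^{-2})$. Hence,
uniformly in $\zeta\in\Sigma(s)$,
\[
|y|\le(1+\eta)x,\qquad \eta=\frac{b+2/3+o(1)}\omega,\qquad
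x^2\ge\frac{2k^2+o(1)}\omega .
\]
Since $b<b_k$, we have $\eta\le x^2/3$ for large $\omega$. If $x\ge1$, then
$\sinh x>1\ge|\sin y|$. If $x<1$, then
$|\sin y|\le\sin x+\eta x\le\sin x+x^3/3\le\sinh x$.
\end{proof}

\subsection{Convergence rate and choice of the shift}
Define
\[
q_k=|T_k(i)|=\frac{(1+\sqrt2)^k+(1-\sqrt2)^k}2,\qquad
\kappa_k=\frac{|T_k'(i)|}{|T_k(i)|}.
\]

\begin{theorem}
\label{t:main}
There is an absolute constant $C$ such that, for all $k,N\ge1$ and all
$A=A^*\ge0$, the approximation~\eqref{yN} with $\gamma=t/(\kappa_kN)$ satisfies
\[
\|y(t)-y_N(t)\|\le\frac{C}{\sqrt{kN}}\;q_k^{-N}.
\]
\end{theorem}

\begin{proof}
We take for $\Gamma$ the hyperbola $\Gamma_0=\{s:\ |s|+2\Re s=1\}$ and
parametrize each half of it by $r=|s|\ge1/3$. On $\Gamma_0$ we have
$\vartheta<2\pi/3$ and $|1-s|^2=r(1+r)$. Since $\cosh g$ and $\cos\Im G$ equal
$\frac12(|w+1|\pm|w-1|)=(1\pm r)/|1-s|$, it follows that
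\[
\sinh^2g=\frac1r,\qquad \cos^2\Im G=\frac\delta r,\qquad\text{where}\quad
\delta=\frac{(r-1)^2}{r+1}.
\]
We claim that
\begin{equation}
\label{key}
\Delta(s)\ge q_k\exp\Bigl(\kappa_k\Re s+\frac{k\delta}{16}\Bigr),\qquad s\in\Gamma_0 .
\end{equation}

Let $f(r)=\frac12\bigl(T_k(1+2/r)+(-1)^k\bigr)$. This is $\sinh^2kg$ for odd $k$
and $\cosh^2kg$ for even $k$. The identity $2T_k(x)^2=1+T_k(2x^2-1)$ and its
derivative, taken at $x=i$, give $f(1)=q_k^2$ and $f'(1)=-\kappa_kq_k^2$. All
zeros of $T_k\pm1$ lie in $[-1,1]$, so $f$ is a positive multiple of a product of
$k$ factors $1/r+\beta$ with $0\le\beta\le1$. Hence
$(\log f)''\ge k\bigl(r^{-2}-(r+1)^{-2}\bigr)$. Integrating twice from $r=1$ and
using $\log x\le x-1$, we obtain
\begin{equation}
\label{convex}
\log f(r)-2\log q_k-2\kappa_k\Re s\ \ge\
k\Bigl(\frac{r-1}2-\log\frac{2r}{r+1}\Bigr)\ \ge\ \frac{k\delta}2 .
\end{equation}
For odd $k$, \eqref{key} now follows from Lemma~\ref{l:est}(a).

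Let $k$ be even and put $\eta=k|\cos\Im G|$, so that $|\sin(k\Im G)|\le\eta$.
If $\eta<1$, then $r<3$ and $\sinh2kg\ge4/\sqrt r>\sqrt3$. Thus
Lemma~\ref{l:est}(b) applies and gives $\Delta^2\ge f-\eta^2$. If $\eta\ge1$,
we use $\Delta^2\ge f-1=\sinh^2kg$. In both cases
\[
\frac f{\Delta^2}\le1+\frac{\eta^2}{\sinh^2kg}
\le1+\frac{4\cos^2\Im G}{\sinh^22g}=1+\frac{r\delta}{r+1}\le e^{3\delta/4}.
\]
The last inequality is clear for $r\le3$, and for $r\ge3$ it holds because
$\delta\ge1$. As $k/2-3/4\ge k/8$, \eqref{key} follows from~\eqref{convex}.

On $\Gamma_0$ the factor in front of $\Delta^{-N}$ in~\eqref{XP} is bounded by
an absolute constant. With $\tau=\kappa_kN$, relations \eqref{err}, \eqref{XP}
and~\eqref{key} give
\[
\|y(t)-y_N(t)\|\le Cq_k^{-N}\int_{1/3}^\infty
e^{-kN\delta/16}\sqrt{\frac{3r+2}{3r-1}}\;\frac{dr}{r+1}
\le\frac{C}{\sqrt{kN}}\;q_k^{-N}. \qedhere
\]
\end{proof}

\begin{remark}
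For $k\ge2$ and a tolerance $\eps$ it suffices to take
$N=\lceil\log(C/\eps)/\log q_k\rceil$. As in the nonrestarted
method~\cite{EH06}, the shift then depends on $\eps$ but not on $A$.
Table~\ref{tab} shows the price of restarting. In the worst case, restart length
five costs asymptotically 19\% more solves than no restarting.
\end{remark}

\begin{table}
\caption{The constants of Theorem~\ref{t:main}. The last row is
$k\log(1+\sqrt2)/\log q_k$, the asymptotic worst-case number of solves relative
to the nonrestarted method.}
\label{tab}
\centering
\begin{tabular}{lccccccc}
\hline\hline
restart length $k$ & 1 & 2 & 3 & 4 & 5 & 10 & $\infty$\\
\hline
$q_k$ & 1 & 3 & 7 & 17 & 41 & 3363 & \\
$\kappa_k$ & 1 & $4/3$ & $15/7$ & $48/17$ & $145/41$ & 7.071 & \\
factor per solve, $q_k^{-1/k}$ & 1 & 0.577 & 0.523 & 0.492 & 0.476 & 0.444 & 0.414\\
relative cost & $\infty$ & 1.60 & 1.36 & 1.24 & 1.19 & 1.09 & 1\\
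\hline
\end{tabular}
\end{table}

\subsection{Restarting with a fixed shift}
In practice the shift is often fixed in advance, for instance as $\gamma=t/10$
in~\cite{ART}, and the cycles are repeated until convergence. The next theorem
shows that this process converges uniformly over $A=A^*\ge0$ for every restart
length.

\begin{theorem}
\label{t:fixed}
There is an absolute constant $C$ such that, for all $k\ge1$ and $\tau>0$,
\[
\limsup_{N\to\infty}\ (kN\tau)^{1/4}E_{k,N}(\tau)\le C\,e^{-\frac23(k^2-1)\tau}.
\]
\end{theorem}

\begin{proof}
Take $b=0$ if $k=1$, and any $b\in[0,b_k)$ otherwise. Below, $C$ is absolute,
while the $O$-terms may depend on $k$, $\tau$ and $b$, but not on $A$ or $v$.
The line $s=1+i\omega$ can serve as $\Gamma$ in~\eqref{err}, because for a given
matrix the factor multiplying $e^{\tau s}$ decays like $|s|^{-2}$. It suffices to
treat $\omega>0$, the other half being symmetric.

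Let $a_1,\dots,a_{kN}\ge1$ be the eigenvalues of $I+H$, and put
$Y(s)=X(s)/P(w)$. Up to a constant factor, $1/P(w)$ equals
$\prod_l(s-1)/(s-1+a_l)$. Its modulus on our line increases with $\omega$.
The argument $\phi(\omega)$ of $e^{\tau s}/P(w)$ satisfies
\[
\phi'=\tau-\psi,\qquad \psi(\omega)=\sum_l\frac{a_l}{\omega^2+a_l^2},
\]
and $\psi$ is decreasing. Furthermore, $\|X'(s)\|\le\|X(s)\|/|\Im s|$, and
$\|Y(1+i\omega)\|\le2$ by Lemma~\ref{l:est}(c). On an interval
$\mathcal I\subset[\Omega,2\Omega]$, the amplitude $X/(\omega|P|)$ therefore has
supremum and total variation at most $C\Omega^{-1}\sup_{\mathcal I}\|Y\|$.
By van der Corput's lemma~\cite[Chapter~VIII, \S1.2]{Stein}, the contribution of
$\mathcal I$ to~\eqref{err} has norm at most
\begin{equation}
\label{vdC}
\frac C\Omega\,\sup_{\mathcal I}\|e^\tau Y\|\cdot
\min\Bigl\{\sup_{\mathcal I}|\phi'|^{-1},\ \sup_{\mathcal I}(\phi'')^{-1/2}\Bigr\}.
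\end{equation}

\emph{Small $\omega$.}
Let $L(\omega)$ be the number of $a_l$ exceeding $\omega$, and let $\omega_1$ be
the least $\omega\ge N^{1/3}$ with $L(\omega)\le\tau\omega/4$. Comparing the
factors of $Y$ at $\omega$ and $2\omega$ gives
\[
\|Y(1+i\omega)\|\le2\,\|Y(1+2i\omega)\|\,
\exp\Bigl(-\frac38\sum_l\frac{a_l^2}{\omega^2+a_l^2}\Bigr).
\]
The sum is at least $N/(1+N^{2/3})$ for $\omega\le N^{1/3}$, and at least
$L(\omega)/2>\tau\omega/8$ for $N^{1/3}\le\omega<\omega_1$. Applying the
inequality once for $\omega\ge1$ and repeatedly for $\omega<1$, we find that
$\int_0^{\omega_1}\|Y\|\,d\omega/\omega=O(N^{-1/3})$.

\emph{Nonstationary phase.}
Put $\eta=\min\{\tau/2,1/(1+b)\}$. The set of $\omega\ge\omega_1$ with
$|\psi-\tau|>\eta$ consists of at most two intervals. Summing~\eqref{vdC} over
dyadic subintervals shows that it contributes $O(1/\omega_1)=O(N^{-1/3})$.

\emph{Stationary phase.}
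There remains the interval on which $\omega\ge\omega_1$ and
$|\psi-\tau|\le\eta$. Here $L(\omega)\le\tau\omega/4$, so the terms with
$a_l>\omega$ add at most $\tau/8$ to $\psi$. Consequently
\begin{equation}
\label{stat}
\phi''\ge\frac1\omega\sum_{a_l\le\omega}\frac{a_l}{\omega^2+a_l^2}\ge\frac{3\tau}{8\omega},
\qquad
kN-L(\omega)\le\sum_{a_l\le\omega}a_l\le2\omega^2\psi\le3\tau\omega^2 .
\end{equation}
In particular, $\omega\ge\sqrt{kN/(4\tau)}$. Consider
$\ell(s)=\log(e^{\tau s}/P(w))$ on the segment from $1+i\omega$ to
$-b+i\omega$. At its right end $\Re\ell'=\tau-\psi$. On the whole segment,
by~\eqref{stat},
\[
|\ell''|\le\sum_l\min\{2a_l\omega^{-3},2\omega^{-2}\}\le7\tau/\omega .
\]
Hence $\Re\ell$ changes along the segment by at most $1+O(1/\omega)$, and
$\log\|X\|$ changes by $O(1/\omega)$. At the left end $\|Y\|\le2$ for large $N$,
by Lemma~\ref{l:est}(c) or (d). Thus $\|e^\tau Y(1+i\omega)\|\le Ce^{-b\tau}$.
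By~\eqref{vdC} and~\eqref{stat}, a dyadic subinterval contributes at most
$Ce^{-b\tau}(\tau\Omega)^{-1/2}$. The sum of these contributions is at most
$Ce^{-b\tau}(kN\tau)^{-1/4}$. It remains to let $N\to\infty$ and then
$b\to b_k$.
\end{proof}

\subsection{Nonsymmetric matrices}
We now assume that
\begin{equation}
\label{sector}
W(A)\subset\{z:\ |\arg z|\le\alpha\}\cup\{0\},\qquad 0<\alpha<\pi/2,
\end{equation}
and put
\[
\nu=\frac{\pi}{2(\pi-\alpha)},\qquad \rho_\alpha=\tan\frac{\pi\nu}4<1,\qquad
\sigma_\alpha=\frac{\nu}{\sin(\pi\nu/2)} .
\]
By~\cite{XZ26b}, $\rho_\alpha$ is the convergence factor of the best
approximations to the exponential on this sector by polynomials of degree $m$ in
$(1+\gamma z)^{-1}$, when $\tau=\sigma_\alpha m$. Part (i) below says that,
measured against this rate, each restart costs a bounded number of solves.

\begin{theorem}
\label{t:sector}
\textup{(i)} There is a $C_\alpha$, depending only on $\alpha$, such that for all
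$k,N\ge1$ and all $A$ satisfying~\eqref{sector}, the choice
$\gamma=t/(\sigma_\alpha kN)$ gives
\[
\|y(t)-y_N(t)\|\le(C_\alpha\rho_\alpha^k)^N .
\]
\textup{(ii)} For every $k\ge2$ and $\eps>0$ there are $\alpha>0$ and $C$ such
that for all $N\ge1$ and all $A$ satisfying~\eqref{sector}, the choice
$\gamma=t/(\kappa_kN)$ gives
\[
\|y(t)-y_N(t)\|\le C\,(q_k^{-1}+\eps)^N .
\]
\end{theorem}

\begin{proof}
(i) Here the constants depend only on $\alpha$. The map
$\lambda\mapsto(1-\lambda)/(1+\lambda)$ takes the sector, together with $\infty$,
onto a convex lens $K_\alpha$, the intersection of two discs. Von Neumann's
inequality for the two half-planes bounding the sector gives
$W(Z)\subset K_\alpha$. The exterior of $K_\alpha$ is described by $w=w(s)$,
$|\arg s|<\pi-\alpha$. It is mapped conformally onto the exterior of the unit
disc by $e^{G_\alpha}=(1+u)/(1-u)$, where now $u=s^\nu$. Let
$g_\alpha=\Re G_\alpha$ and $d=\operatorname{dist}(w,K_\alpha)$.

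The Faber polynomial $F_k$ of a convex compact set containing $W(Z)$ satisfies
$\|F_k(Z)\|\le2$ by~\cite[Theorem~1]{B05}, and
$|F_k(w)-e^{kG_\alpha}|\le1$ by~\cite{KP67}. Take $Q=F_k/F_k(w)$ if
$e^{kg_\alpha}\ge3$, and $Q=1$ otherwise. Then $r=Q(Z)v^{(j-1)}$ has norm at most
$3e^{-kg_\alpha}$. It is the residual, in the system $(wI-Z)x=v^{(j-1)}$, of some
vector in the range of $V^{(j)}$. The Galerkin residual in this subspace is
therefore
\[
\frac{v^{(j)}}{p_j(w)}=\bigl(I-V^{(j)}V^{(j)*}\bigr)r+
2\widetilde h^{(j)}v^{(j)}e_k^T\bigl(wI-V^{(j)*}ZV^{(j)}\bigr)^{-1}V^{(j)*}r .
\]
Since $2\widetilde h^{(j)}\le\|Z\|\le1$, we conclude that
\begin{equation}
\label{cycle}
1/|p_j(w)|\le3(1+1/d)\,e^{-kg_\alpha}.
\end{equation}

We take for $\Gamma$ the curve of saddle points described in~\cite{XZ26b},
\[
|s|^{2\nu}=\frac{\sin(1-\nu)\vartheta}{\sin(1+\nu)\vartheta},\qquad
\vartheta=|\arg s|<\frac\pi{1+\nu}.
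\]
It passes through $s=i$, and $\pi/2<\pi/(1+\nu)<\pi-\alpha$. The function
$D=1/G_\alpha'=(s^{1-\nu}-s^{1+\nu})/(2\nu)$ is real on $\Gamma$, is positive at
$\vartheta=0$, and tends to $+\infty$ at the ends. For $\vartheta>0$ we have
$|u|^2>(1-\nu)/(1+\nu)$, so that
\[
\Re D'=\frac{\cos\nu\vartheta}{2\nu}\Bigl(\frac{1-\nu}{|u|}-(1+\nu)|u|\Bigr)<0 .
\]
Hence $D$ increases and $\Re s$ decreases with $\vartheta$. Along $\Gamma$ we have
$d(\sigma_\alpha\Re s-g_\alpha)=(\sigma_\alpha-1/D)\,d\Re s$, and
$D(i)=1/\sigma_\alpha$. The maximum of $\sigma_\alpha\Re s-g_\alpha$ on $\Gamma$ is
therefore $-g_\alpha(i)=\log\rho_\alpha$. As $\Re s\le-c|s|$ for large $|s|$, it
follows that
\[
\sigma_\alpha\Re s-g_\alpha\le\log\rho_\alpha+\min\{0,C-c|s|\}.
\]
On $\Gamma$ we also have $|s+\lambda|\ge c|1+\lambda|$ for $\lambda$ in the
sector. By~\eqref{cayley}, this gives $d\ge c/|1-s|$ and $\|X(s)\|\le C$.
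Now~\eqref{cycle} yields
$e^{k\sigma_\alpha\Re s}/|p_j(w)|\le C\rho_\alpha^ke^{-c|s|}$ for each cycle.
Multiplying these bounds and integrating in~\eqref{err} proves (i).

(ii) Let $\alpha\le\pi/6$ and use the hyperbola $\Gamma_0$. The bounds for
$K_{\pi/6}$ give $\|X(s)\|\le C$ and
\[
f_j(s):=e^{\kappa_k\Re s}/|p_j(w)|\le C|s|\,e^{\kappa_k\Re s},\qquad s\in\Gamma_0 .
\]
Choose $R$ such that the last bound is at most $q_k^{-1}e^{-c|s|}$ for
$|s|\ge R$. This part of $\Gamma_0$ contributes at most $Cq_k^{-N}$.

For $|s|\le R$ and Hermitian $A$, Lemma~\ref{l:rep} and~\eqref{key} give
\[
f_1\cdots f_J\le|m_0/m_J|^{1/2}q_k^{-J}\le C_R\,q_k^{-J}.
\]
By continuity this also holds if $Z$ is Hermitian with spectrum in $[-1,1]$ and
has the eigenvalue $-1$. Fix $J$ with $C_Rq_k^{-J}<(q_k^{-1}+\eps)^J$. We claim
that for small $\alpha$ we have $f_1\cdots f_J\le(q_k^{-1}+\eps)^J$ on this part
of $\Gamma_0$, for all $A$ satisfying~\eqref{sector} and all $v$.

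Suppose that there are counterexamples $(Z,v,s)$ with $\alpha\to0$. The first $J$
cycles are unchanged if $Z$ is compressed to the Krylov subspace of dimension
$kJ+1$ generated by $v$. So we may assume that the counterexamples have a common
size and converge. The limit matrix is Hermitian with spectrum in $[-1,1]$. If it
leads to a breakdown within $J$ cycles, then one subdiagonal coefficient tends to
zero. The others are at most one, and the zeros of the $p_j$ stay away from $w$,
so that $f_1\cdots f_J\to0$. If there is no breakdown, the $p_j$ converge and the
Hermitian bound applies in the limit. Both cases are contradictory.

Splitting the $N$ cycles into groups of $J$ and a remainder of fewer than $J$
cycles proves (ii).
\end{proof}

\section{Test problems and lower bounds}
\label{s:test}
\subsection{Chebyshev test problem}
Theorems~\ref{t:main} and~\ref{t:fixed} are sharp, and diagonal matrices of order
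$k+1$ suffice to show this. We place the spectrum of $Z$ at the extreme points
of $T_k$, a choice familiar from worst-case examples for conjugate
gradients~\cite{Gre79}.

\begin{theorem}
\label{t:low}
Let $k\ge1$.

\textup{(i)} There is a $c_k>0$ such that
$E_{k,N}(\kappa_kN)\ge c_kN^{-1/2}q_k^{-N}$ for all large $N$. Moreover,
\[
\lim_{N\to\infty}\Bigl(\inf_{\tau>0}E_{k,N}(\tau)\Bigr)^{1/N}=\frac1{q_k}.
\]

\textup{(ii)} For every fixed $\tau>0$,
\[
\liminf_{N\to\infty}\ (kN\tau)^{1/4}E_{k,N}(\tau)\ge
\pi^{-1/2}(2k)^{-3/4}\,e^{-\frac23(k^2-1)\tau}.
\]
\end{theorem}

\begin{proof}
Let $Z=\operatorname{diag}(\cos(l\pi/k))_{l=0}^k$. Let the first and last entries
of $v$ be $(2k)^{-1/2}$ and the others $k^{-1/2}$. Discrete orthogonality gives
$p_1=T_k$. Since $T_k=\pm1$ on the spectrum, all $v^{(j)}$ have the same spectral
measure, and $P=T_k^N$. The eigenvalue $-1$ corresponds to $\lambda=\infty$, so
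we replace it by $-1+\eta$ and let $\eta\downarrow0$ in~\eqref{err}, with
$\Gamma=\Gamma_0$. The first and last entries of the error give
\begin{equation}
\label{I}
E_{k,N}(\tau)\ge(2k)^{-1/2}\max\{|I_1(\tau)|,|I_0(\tau)|\},\qquad
I_m(\tau)=\frac1{2\pi i}\int_\Gamma\frac{e^{\tau s}}{T_k(w)^N}\,\frac{ds}{s^m(1-s)}.
\end{equation}
To avoid the zeros of these oscillating integrals we use the inequality
\begin{equation}
\label{mono}
E_{k,N}(\tau)\ge e^{\tau-\tau'}E_{k,N}(\tau'),\qquad\tau'\ge\tau .
\end{equation}
Indeed, replacing $A$ by $(\tau'/\tau)(I+A)-I\ge0$ only rescales $B$ and $\Ht$.
The new error at time $\tau$ is $e^{\tau-\tau'}$ times the old error at time
$\tau'$.

(i) Let $-\theta_k<\dots<-\theta_1<0$ be the zeros of $T_k(w(s))$. For
$\kappa>0$ put $\Lambda=\log T_k(w)$ and $\Phi=\kappa s-\Lambda$ in $\Im s\ge0$,
with the branch that is real on $(-\theta_1,1)$. The function $\Phi$ has $k+1$
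critical points in the plane, the roots of
\[
\Lambda'(s)=\sum_{l=1}^k\frac{1+\theta_l}{(s+\theta_l)(1-s)}=\kappa .
\]
In the gaps between the points $-\theta_l$ write $s=-\tan^2(\varphi/2)$, where
$\frac\pi{2k}<\varphi<\pi-\frac\pi{2k}$. Then
$\Lambda'=k\tan k\varphi\,\cos^3(\varphi/2)/\sin(\varphi/2)$, and its derivative in
$\varphi$ has the sign of
\[
k-\sin2k\varphi\,\frac{2-\cos\varphi}{2\sin\varphi}.
\]
This is positive: for $k\ge3$ we have $\sin\varphi\ge3/(2k)$, and for $k=2$ the
fraction is at most $\sqrt2+\frac12$. So each of the $k-1$ gaps contains exactly
one critical point. It is simple and is a minimum of $\Re\Phi$ along the real
axis. Since $\Lambda'<0$ for $s<-\theta_k$ and for $s>1$, the other two critical
points are complex conjugate or lie in $(-\theta_1,1)$. We discard the finitely
many $\kappa$ for which they coincide or one of them is zero. Let $s_0$ be the
one in the upper half-plane in the complex case, and the smaller one in the real
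case.

Follow the paths of steepest descent of $\Re\Phi$ from $s_0$ into $\Im s>0$.
There are two in the complex case and one in the real case. They cannot reach a
regular point of the real axis, because $\Phi'$ is real there. They cannot end at
a critical point in a gap, which is approached only along the axis. Nor can they
end at the second critical point in $(-\theta_1,1)$, where $\Phi>\Phi(s_0)$.
Thus they end at $s=1$ or at $\Re s=-\infty$. Near these ends $e^{\Phi/k}$ and
$\Phi$, respectively, are conformal coordinates. Each end therefore receives at
most one path in $\Im s\ge0$ with a given value of $\Im\Phi$. In the complex
case one path consequently ends at $1$ and the other at infinity. In the real case
the path ends at infinity, since the path to $1$ with $\Im\Phi=0$ is real.

These paths and their mirror images form a contour which can be used for $I_1$.
If $s_0$ is real and negative, the residue $1$ at the origin has to be added. By
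Laplace's method, for $\tau=\kappa N+h$ with bounded $h$, the integral over this
contour is
\[
N^{-1/2}e^{N\Re\Phi(s_0)}
\Bigl(\Re\bigl(a\,e^{hs_0+iN\Im\Phi(s_0)}\bigr)+o(1)\Bigr),
\]
where $a\ne0$, and $a$ is real in the real case. If $s_0<0$, this expression with
$h=0$ tends to zero or to infinity, so that $|I_1(\kappa N)|\ge\frac12$ for large
$N$. Otherwise the contour meets the imaginary axis. There $|w|=1$, and
$|T_k(w)|\le q_k$ because $q_k$ is the sum of the moduli of the coefficients of
$T_k$. Hence $\Re\Phi(s_0)\ge-\log q_k$. In the complex case we choose
$h\in[0,\pi/\Im s_0]$ to make the oscillating factor extremal, and in the real
case we take $h=0$. In all cases \eqref{I} and~\eqref{mono} give, for large $N$,
\begin{equation}
\label{lowk}
E_{k,N}(\kappa N)\ge c(k,\kappa)\,N^{-1/2}q_k^{-N}.
\end{equation}
Since $\Lambda'(i)=iT_k'(i)/T_k(i)=\kappa_k$, the value $\kappa_k$ is not
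discarded. This proves the first assertion.

Now let $\tau_N>0$ be arbitrary, and pass to a subsequence on which
$\tau_N/N\to\kappa_0\in[0,\infty]$. If $\kappa_0<\infty$, apply~\eqref{mono}
and~\eqref{lowk} with $\kappa>\kappa_0$ and let $\kappa\downarrow\kappa_0$. This
gives $\liminf E_{k,N}(\tau_N)^{1/N}\ge1/q_k$. If $\kappa_0=\infty$, then
$I_1(\tau_N)-1$ is an integral over a fixed closed contour in $\Re s<0$ and tends
to zero, so the same conclusion holds. Together with Theorem~\ref{t:main} this
proves (i).

(ii) By~\eqref{Ginf} and $\log\cosh z=z^2/2-z^4/12+O(z^6)$,
\[
\log\bigl((-1)^kT_k(w)\bigr)=2k^2\bigl(s^{-1}-b_ks^{-2}\bigr)+O(s^{-3}),
\qquad s\to\infty .
\]
We evaluate $I_0$ on the circle $s=re^{i\varphi}$, $r=(2k^2N/\tau)^{1/2}$. The
method of stationary phase gives
\begin{align*}
(-1)^{kN+1}I_0(\tau)
&=\frac1{2\pi}\int_{-\pi}^{\pi}
\exp\bigl(2i\tau r\sin\varphi+b_k\tau e^{-2i\varphi}\bigr)\,d\varphi+O(1/r)\\
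&=\frac{e^{-b_k\tau}}{\sqrt{\pi\tau r}}\cos\Bigl(2\tau r-\frac\pi4\Bigr)+O(1/r),
\end{align*}
locally uniformly in $\tau>0$. (For $k=1$ this is Fej\'er's formula for Laguerre
polynomials.) Since $\tau r=(2k^2N\tau)^{1/2}$, the cosine becomes $\pm1$ when
$\tau$ is increased by $O(N^{-1/2})$. Now (ii) follows from~\eqref{I}
and~\eqref{mono}.
\end{proof}

\subsection{A test problem for restarting in time}
By restarting in time we mean any procedure which chooses
$0=t_0<t_1<\dots<t_N=t$, sets $y^{(0)}=v$, and takes for $y^{(j)}$ an SAI
approximation to $\exp(-(t_j-t_{j-1})A)y^{(j-1)}$ with at most $k$ steps. The
times and the shifts may be chosen adaptively, and the shift may change between
cycles. This includes the procedures of~\cite{ART,AccuRT}. The following
elementary order barrier shows that such procedures have no analogue of
Theorem~\ref{t:main}, as long as the restart vectors are to be accurate.

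\begin{proposition}
\label{p:time}
Let $A=t^{-1}\operatorname{diag}(0,1,\dots,2k-1)$ and
$v=(2k)^{-1/2}(1,\dots,1)^T$. If $\|y^{(j)}-y(t_j)\|\le\eps$ for all $j$, then
$N\ge c_k\,\eps^{-1/(2k-1)}$, where $c_k>0$ depends only on $k$.
\end{proposition}

\begin{proof}
The constants here depend only on $k$. We may assume that $\eps$ is small, so
that all entries of all $y^{(j)}$ are at least $c$ in modulus. Cycle $j$
multiplies entry $l$ by $U(l)/Q(l)$, where $U$ and $Q$ are polynomials of degree
less than $k$. Normalize them by $\max_{0\le l<2k}|Q(l)|=1$ and put
$z=e^{-(t_j-t_{j-1})/t}$. The assumption implies
\[
|U(l)-z^lQ(l)|\le C\eps,\qquad l=0,\dots,2k-1 .
\]
Let $\partial$ be the forward difference operator. Applying $\partial^k$ removes
$U$ and gives $|((z-1)+z\partial)^kQ(l)|\le C\eps$ for $l=0,\dots,k-1$. These $k$
values determine a polynomial of degree less than $k$. On such polynomials
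$\partial^k=0$, so the inverse of $((z-1)+z\partial)^k$ has norm at most
$C(1-z)^{-(2k-1)}$. Hence $(1-z)^{2k-1}\le C\eps$, that is,
$t_j-t_{j-1}\le Ct\,\eps^{1/(2k-1)}$. Summation over $j$ completes the proof.
\end{proof}

\section{Conclusions and outlook}
\label{s:fin}
For Hermitian positive semidefinite matrices, short restarts need not limit the
accuracy of the SAI method. If each cycle continues from the last Arnoldi vector
and $\gamma=t/(\kappa_kN)$, the worst-case factor per cycle is $1/|T_k(i)|$,
whatever the mesh. Restart length two is the shortest for which this factor is
less than one. The shift does have to be matched to the tolerance. With a fixed
shift and fixed $k$, the worst-case error eventually behaves like
$e^{-2(k^2-1)\tau/3}(N\tau)^{-1/4}$. For $\gamma=t/10$ the exponential factor
is about $2\cdot10^{-9}$ when $k=2$ and about $7\cdot10^{-24}$ when $k=3$. This is
consistent with the absence of any stagnation for the Niehoff--Hochbruck
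restarting with $k=5$ in~\cite{ART}.

For sectorial matrices we have proved upper bounds only. The exact factor, and
the shortest restart length that gives uniform geometric convergence for a given
angle, remain to be found. The effects of rounding errors and of inexact linear
solves are also not covered by this analysis.

\end{document}
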